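\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm,bbm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\SER}{\mathrm{SER}}
\begin{document}

\title{Optimal Base Matrices for Spatially Coupled Sparse Regression Codes under State Evolution:\\ A Flow-Shop Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a finite amount of spatial coupling adds to the best power allocation of a sparse regression code on the Gaussian channel. The base matrix has $K$ rows and any number of columns. We require that its asymptotic state evolution succeed and that every column exceed the energy threshold for vanishing block error probability at a given polynomial section size. For arbitrary row heights and row powers, we find the supremum of such rates exactly. The gain from coupling is half the time that two machines save by working in parallel in Johnson's flow-shop problem. Two non-zero entries per column suffice, and a polynomial-time decoder recovers the whole message without an outer code. For equal row heights, we obtain the optimal power-rate function in closed form, and coupling width two achieves it. Below an explicit rate, no fixed base matrix works with less power under any decoder. We also analyze state evolution at finite section size $M$. With equal row heights and the usual charge for an outer code, the smallest gap to capacity is $(1+o(1))\log\log M/(2K\log M)$ nats. The lower bound holds for all $K$, and width two attains it when $K$ is at most polylogarithmic in $M$.
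\end{abstract}

\section{Introduction}
A sparse regression code (SPARC) \cite{Joseph12} splits the columns of a Gaussian design matrix into $L$ sections of size $M$, and transmits the sum of one column from each section. Efficient decoders such as approximate message passing (AMP) approach the capacity of the additive white Gaussian noise (AWGN) channel if the sections receive exponentially decaying powers \cite{Joseph14,Rush17}. The known guarantees converge slowly. For this allocation, they give a gap to capacity of order $1/\sqrt{\log M}$ with adaptive successive decoding \cite{Joseph14} and $\sqrt{\log\log M/\log M}$ with AMP \cite{RushV19}. Flattening the tail of the allocation improves the order to $1/\log M$, up to a factor $\log\log M$ \cite{Joseph14,Ramji19}. Allocations for given parameters are found numerically \cite{Greig18,Fengler21,Muller21}.

A spatially coupled SPARC (SC-SPARC) lets the variance of the design matrix change from block to block, as prescribed by a base matrix \cite{Barbier17}. A uniform band-diagonal base matrix achieves capacity when its width and its length both grow \cite{Barbier16,Rush21}. Such matrices also give near-optimal many-user codes \cite{Hsieh22}; see \cite{Qiu26} for a recent survey.

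Guo, Liang, and Han \cite{Guo23} asked how to allocate power within a base matrix whose width and length stay finite. They introduced the power-rate function (PRF), the power needed for the asymptotic state evolution (SE) of AMP to succeed. They computed it for uniform power allocation (UPA) and for a V-shaped allocation (VPA), which is built backwards from the columns decoded last. Their comparison leaves open what the best base matrix is, and how much finite coupling offers beyond power allocation alone.

The asymptotic SE cannot settle the second question by itself, since a base matrix with one row and many columns already passes it at every rate below capacity. What that matrix lacks is reliability: its last sections are barely decodable even after all interference is removed. We account for reliability in two ways. In both, we optimize over all base matrices with $K$ rows and \emph{any number of columns}.

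First, we require every column to exceed an energy threshold, and we show that this is the threshold for vanishing block error probability when $M$ is polynomial in $L$ (Proposition~\ref{prop_op}). We find the resulting optimal rate for all row heights and row powers (Theorem~\ref{thm_fs}). The design problem is equivalent to the two-machine scheduling problem solved by Johnson \cite{Johnson54}, so we call the optimal policy flow-shop power allocation (FPA). For equal heights, the optimal PRF has three explicit regimes and needs only coupling width two (Theorem~\ref{thm_prf}). In the first regime, it cannot be improved by more rows or by maximum likelihood decoding.

Second, we keep $M$ finite in the SE and charge the remaining section errors to an outer code. We show that $K$ rows of equal height divide the optimal gap to capacity by $K$ asymptotically, for $K$ up to any fixed power of $\log M$ (Theorem~\ref{thm_gap}). Width two again suffices. For $K=1$, both constructions reduce to the flattened exponential allocation of \cite{Joseph14}. Our subject is the exact dependence on the rows.

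\emph{Notations:} Logarithms are natural, $[K]\triangleq\{1,\dots,K\}$, and $\ell\triangleq\log M$. The standard Gaussian tail is $Q$, and $\bm e_r$ is the $r$-th unit vector. Reciprocals of vectors and inequalities between vectors are entry-wise.

\section{Spatially coupled sparse regression codes}
\subsection{Encoder}
The message $\bm\beta\in\{0,1\}^{ML}$ has a single $1$ in each of its $L$ sections and is uniformly distributed. The receiver observes $\bm y=\mathsf A\bm\beta+\bm w\in\mathbb R^n$, where $\bm w$ is standard Gaussian. The rate is $R=L\ell/n$, and the capacity at power $P$ is $C(P)=\frac12\log(1+P)$.

The rows of $\mathsf A$ form $K$ blocks of sizes $\alpha_rn$, where the \emph{heights} $\alpha_r>0$ sum to one. The sections form $L_C$ column blocks of equal size. We ignore rounding. Given a base matrix $\mathsf W\in\mathbb R_+^{K\times L_C}$, the entries of $\mathsf A$ are independent, with law $\mathcal N(0,\mathsf W_{rc}/L)$ in block $(r,c)$. The power of row $r$ and the normalized energy of column $c$ are
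\begin{align}
P_r\triangleq\frac1{L_C}\sum_c\mathsf W_{rc},\qquad
\Gamma_c\triangleq\frac1{2R}\sum_r\alpha_r\mathsf W_{rc}.
\end{align}
The average power is $\sum_r\alpha_rP_r$. A column of $\mathsf A$ in block $c$ has expected squared norm $2\ell\Gamma_c$.

We say that $\mathsf W$ has \emph{coupling width} $\omega$ if each column is supported on at most $\omega$ consecutive rows. The base matrices of length $\Lambda$ in \cite{Guo23} have $K=\Lambda+\omega-1$ rows of equal height and one column at each position of the band. We allow any number of columns at each position. This includes power allocation across sections, which is the case $K=1$.

\subsection{Decoder}
Consider the single-section channel $\sqrt{2\ell s}\,\bm e_J+\bm Z$, where $J$ is uniform on $[M]$ and $\bm Z\in\mathbb R^M$ is standard Gaussian. Let $m(s)$ be the minimum mean square error in estimating $\bm e_J$, and let $p_e(s)$ be the minimum probability of error. The SE of the AMP decoder \cite[(10)--(13)]{Rush21}, written for general heights, starts from $\psi_c^0=1$ and reads
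\begin{subequations}\label{SE}
\begin{align}
\phi_r^t&=1+\frac1{L_C}\sum_c\mathsf W_{rc}\psi_c^t,\\
s_c^t&=\frac1{2R}\sum_r\frac{\alpha_r\mathsf W_{rc}}{\phi_r^t},\qquad \psi_c^{t+1}=m(s_c^t).
\end{align}
\end{subequations}
Each $s_c^t$ increases to a limit $s_c^\infty$. The predicted section error rate is $\SER\triangleq\frac1{L_C}\sum_cp_e(s_c^\infty)$.

The \emph{asymptotic SE} replaces $m(s)$ by $\mathbbm 1\{s\le1\}$. As in \cite{Guo23}, it \emph{succeeds} if all $\psi_c^t$ are eventually zero.

\section{Power allocation and performance metrics}
The error exponent of orthogonal signaling is
\begin{align}
E(s)\triangleq\begin{cases}(\sqrt s-1)^2,&1\le s\le4,\\ s/2-1,&s\ge4.\end{cases}
\end{align}

\begin{definition}\label{def_rel}
Let $\gamma>1$. A base matrix is \emph{$\gamma$-reliable} at rate $R$ if its asymptotic SE succeeds and $\Gamma_c>\gamma$ for every $c$.

The rate-power function $R_\gamma(\bm\alpha,\bm P)$ is the supremum of the rates at which some base matrix with heights $\bm\alpha$ and row powers at most $\bm P=(P_1,\dots,P_K)$ is $\gamma$-reliable.

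The PRF $P_{\gamma,K}(R)$ is the infimum of the average powers of base matrices that have $K$ rows of equal height and are $\gamma$-reliable at rate $R$.
\end{definition}

The next result gives $\gamma$ its operational meaning. For instance, $M=L$ corresponds to $\gamma=4$.

\begin{proposition}\label{prop_op}
Fix $\mathsf W$, $\bm\alpha$, $R$, and $\gamma>1$. Let $L,M\to\infty$ with $\log L/\log M\to E(\gamma)$, and average error probabilities over $\mathsf A$.
\begin{enumerate}
\item If $\mathsf W$ is $\gamma$-reliable at rate $R$, then a decoder with $O(nML\log L)$ arithmetic operations has block error probability tending to $0$.
\item If $\Gamma_c<\gamma$ for some $c$, then every decoder has block error probability tending to $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Appendix~\ref{pf_op}.
\end{proof}
The decoder in item 1) is not AMP. It uses successive cancellation followed by repeated hard decisions.

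At finite $M$, we use the customary net rate $R(1-2\,\SER)$, which charges the redundancy of an outer Reed--Solomon code \cite{Joseph14,RushV19}.
\begin{definition}
Fix $P>0$. The gap $\Delta(M,K)$ is the infimum of $C(P)-R(1-2\,\SER)$ over all rates and all base matrices with $K$ rows of equal height and average power at most $P$.
\end{definition}

\section{Flow-shop power allocation}
\subsection{FPA algorithm}
Fix $\gamma>1$. Let $D(\gamma)\triangleq\log\gamma-1+1/\gamma$ and
\begin{align}\nonumber
G(p)&\triangleq\int_1^{1+p}\min\Big\{\frac1\phi,\frac1\gamma\Big\}\,d\phi\\
&=\begin{cases}p/\gamma,&p\le\gamma-1,\\ \log(1+p)-D(\gamma),&p\ge\gamma-1.\end{cases}
\end{align}

Like VPA, FPA adds columns in the reverse of the decoding order. The noise plus interference $\phi_r$ in row $r$ then rises from $1$ to $1+P_r$. While $\phi_r<\gamma$, a column confined to row $r$ needs more energy to be reliable than to be decoded. Once $\phi_r>\gamma$, the opposite holds. A column shared between one row of each kind can meet both requirements with nothing to spare.

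We therefore give each row two jobs. The \emph{first job} raises $\phi_r$ from $1$ to $\min\{\gamma,1+P_r\}$, and the \emph{second job} raises it the rest of the way. Both run at the speed defined by
\begin{align}\label{speed}
\alpha_r\dot\phi_r\,\big|1/\phi_r-1/\gamma\big|=1.
\end{align}
Their durations are
\begin{subequations}\label{ab}
\begin{align}
a_r&\triangleq\alpha_r\big(\log(1+P_r)-G(P_r)\big),\\
b_r&\triangleq\alpha_r\big(P_r/\gamma-G(P_r)\big).
\end{align}
\end{subequations}
One machine handles the first jobs, and another handles the second jobs. For an ordering $\pi$ of the rows, let
\begin{align}\label{tau}
\tau(\pi)\triangleq\max_{k\in[K]}\Big\{\sum_{i\le k}a_{\pi_i}-\sum_{i<k}b_{\pi_i}\Big\}.
\end{align}
Johnson's theorem \cite{Johnson54} states that the ordering in line 1 of Algorithm~\ref{FPA} minimizes $\tau$.

\begin{algorithm}
\caption{FPA}\label{FPA}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
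\Input{$\bm\alpha,\bm P,\gamma,R$, mesh $\delta>0$}
\Output{$\mathsf W$}
Let $\pi$ list the rows with $a_r\le b_r$ by increasing $a_r$, then the other rows by decreasing $b_r$\;
In this order, run the first jobs back to back from time $0$ and the second jobs back to back from time $\tau(\pi)$, obtaining a path $\bm\phi(t)$\;
Choose times $t_0<t_1<\cdots$ at most $\delta$ apart that include the start and the end of every job\;
$\bm d^j\leftarrow\bm\phi(t_j)-\bm\phi(t_{j-1})$\;
$\rho_j\leftarrow\min\big\{\sum_r\alpha_rd_r^j/\phi_r(t_j),\ \sum_r\alpha_rd_r^j/\gamma\big\}$\;
\lIf{$\sum_j\rho_j\le2R$}{declare failure}
Choose integers $n_j\ge1$, with sum $L_C$, such that $n_j/L_C<\rho_j/(2R)$\;
For $j=1,2,\dots$, append $n_j$ columns $L_C\bm d^j/n_j$\;
\end{algorithm}

At most two rows move at any time. Hence every column of the output has at most two non-zero entries.

\subsection{FPA is optimal}
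\begin{theorem}\label{thm_fs}
For all $K$, $\bm\alpha$, $\bm P\neq\bm 0$, and $\gamma>1$,
\begin{align}\nonumber
2R_\gamma(\bm\alpha,\bm P)=\max_\pi\min_{k\in[K]}\Big\{&\sum_{i<k}\alpha_{\pi_i}\frac{P_{\pi_i}}\gamma+\alpha_{\pi_k}G(P_{\pi_k})\\
&+\sum_{i>k}\alpha_{\pi_i}\log(1+P_{\pi_i})\Big\}.\label{fs}
\end{align}
For $0<R<R_\gamma(\bm\alpha,\bm P)$ and a small enough mesh, FPA outputs a base matrix with row powers $\bm P$ that is $\gamma$-reliable at rate $R$.
\end{theorem}
\begin{proof}
Appendix~\ref{pf_fs}.
\end{proof}
By \eqref{ab}--\eqref{tau}, an equivalent form of \eqref{fs} is
\begin{align}\label{fs2}
2R_\gamma(\bm\alpha,\bm P)=\sum_r\alpha_rG(P_r)+\Big(\sum_ra_r-\min_\pi\tau(\pi)\Big).
\end{align}
The first term is what the rows achieve as separate SPARCs, each with its best power allocation. The second term, the gain from coupling, is the time during which both machines are busy.

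\subsection{The optimal PRF}
We now take equal heights and also optimize the row powers. Let $c_\gamma$ be the positive root of $e^c-1=\gamma c$. It satisfies $c_\gamma>\log\gamma$.

\begin{theorem}\label{thm_prf}
Let $\xi\triangleq2KR-(K-1)c_\gamma+D(\gamma)$. Then
\begin{align}\label{prf}
P_{\gamma,K}(R)=\begin{cases}
2\gamma R,&\xi\le\log\gamma,\\[1pt]
\frac{(K-1)\gamma c_\gamma+e^\xi-1}{K},&\log\gamma\le\xi\le c_\gamma,\\[1pt]
e^{2R+D(\gamma)/K}-1,&\xi\ge c_\gamma.
\end{cases}
\end{align}
The PRF is unchanged if only base matrices of coupling width two are allowed.
\end{theorem}
\begin{proof}
Appendix~\ref{pf_prf}.
\end{proof}

A base matrix of average power $P$ has mean column energy $P/(2R)$. By Proposition~\ref{prop_op}, no fixed base matrix works with $P<2\gamma R$ under any decoder. If $2R<c_\gamma$, the first case of \eqref{prf} applies for all sufficiently large $K$. Thus a \emph{finite} number of rows, width two, and a polynomial-time decoder work at every power above this limit. If $2R\ge c_\gamma$, the third case applies for every $K$, and the gap to capacity is exactly $D(\gamma)/(2K)$.

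\section{Finite section size}
At finite $M$, a section is decoded gradually, over a range of $s$ of width about $1/\sqrt{\log M}$. The base matrix may depend on $M$ and exploit this, so the next result does not follow from Theorem~\ref{thm_prf}.

\begin{theorem}\label{thm_gap}
Fix $P>0$ and let $M\to\infty$. Under the SE \eqref{SE}, the following hold.
\begin{enumerate}
\item Uniformly over all $K\ge1$,
\begin{align}\label{gap}
\Delta(M,K)\ge(1+o(1))\frac{\log\log M}{2K\log M}.
\end{align}
\item For every fixed $k_0>0$, \eqref{gap} holds with equality, uniformly over $K\le(\log M)^{k_0}$. It is attained by base matrices whose columns are multiples of $\bm e_1$, $\bm e_K$, and $\bm e_r+\bm e_{r+1}$, $r\in[K-1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1) is proved in Appendix~\ref{pf_conv}, and item 2) in Appendix~\ref{pf_ach}.
\end{proof}

Thus a uniform band of width two, with a suitable power for each section, makes the gap smaller than any prescribed power of $1/\log M$. On the other hand, a gap $M^{-c}$ requires at least $M^{c-o(1)}$ rows of equal height, whatever the width.

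The converse uses a potential function of the kind used for threshold saturation \cite{Yedla14,Barbier16}, evaluated shortly before the slowest row finishes. The construction overlaps the decoding of neighboring positions, which makes the ideal power profile smooth. The soft threshold can then be compensated to any order in $1/\log M$, and only the two end rows cause an appreciable loss.

\section{Numerical example}
Let $M=L$ and $R=1.5$ bits, so that $\gamma=4$, $D(\gamma)\approx0.636$, and $c_\gamma\approx2.337$. Table~\ref{tab} evaluates \eqref{prf}; the entries are asymptotic thresholds and not simulations. Seven rows save $2.3$ dB over the best uncoupled allocation and reach the maximum likelihood limit $2\gamma R$. For comparison, UPA and VPA of width two, which use one column per position, have infinite PRF at this rate \cite[Theorems 1--2]{Guo23}.

\begin{table}[ht]
\centering
\caption{Optimal PRF at $M=L$ and $R=1.5$ bits}\label{tab}
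\begin{tabular}{lccccc}
\toprule
$K$&1&2&3&4&$\ge7$\\
\midrule
$P_{4,K}(R)$&14.12&10.00&8.91&8.51&8.32\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
With the rows fixed and the number of columns free, designing a reliable base matrix under the asymptotic SE is a two-machine scheduling problem. For equal heights, its solution needs only coupling width two, and at high power $K$ rows divide the gap to capacity by $K$. The same law holds asymptotically for the SE at finite section size, up to polylogarithmic $K$. Except in the first regime of \eqref{prf}, our optimality statements concern SE and do not exclude better decoders.

\appendix
\subsection{Proof of Theorem~\ref{thm_fs}}\label{pf_fs}
Given a numbering of the columns, let $\phi_r^{(c)}\triangleq1+\frac1{L_C}\sum_{c'\le c}\mathsf W_{rc'}$.
\begin{lemma}\label{lem_order}
The asymptotic SE succeeds if and only if the columns can be numbered so that
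\begin{align}\label{order}
\sum_r\alpha_r\mathsf W_{rc}/\phi_r^{(c)}>2R,\quad\forall c\in[L_C].
\end{align}
\end{lemma}
\begin{proof}
The SE map is monotone, so $\psi_c^t$ is non-increasing in $t$. If \eqref{order} holds, induction shows that the last $t$ columns are decoded after $t$ iterations. Conversely, number the columns from the last decoded to the first, breaking ties arbitrarily. When the iteration that decodes $c$ begins, columns $1,\dots,c$ are undecoded. Hence $\bm\phi^t\ge\bm\phi^{(c)}$ at that iteration, and \eqref{order} follows.
\end{proof}

Consider an absolutely continuous non-decreasing path $\bm\phi(t)$ from $\bm 1$ to $\bm 1+\bm P$. Define its value as
\begin{align}
V(\bm\phi)\triangleq\int\min\Big\{\sum_r\frac{\alpha_r\dot\phi_r}{\phi_r},\ \sum_r\frac{\alpha_r\dot\phi_r}\gamma\Big\}\,dt.
\end{align}
Let $A_r\triangleq\alpha_r\dot\phi_r(1/\phi_r-1/\gamma)_+$ and $B_r\triangleq\alpha_r\dot\phi_r(1/\gamma-1/\phi_r)_+$. Then $\int A_r=a_r$ and $\int B_r=b_r$. Subtracting $\sum_r\alpha_r\dot\phi_r\min\{1/\phi_r,1/\gamma\}$ from both arguments of the minimum gives
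\begin{align}\label{V}
V(\bm\phi)=\sum_r\alpha_rG(P_r)+\int\min\Big\{\sum_rA_r,\sum_rB_r\Big\}\,dt.
\end{align}

\subsubsection{Converse}
The right side of \eqref{fs} is non-decreasing in $\bm P$. It therefore suffices to consider a $\gamma$-reliable $\mathsf W$ whose row powers equal $\bm P$. Number its columns as in Lemma~\ref{lem_order}, and interpolate $\bm\phi(c/L_C)=\bm\phi^{(c)}$ linearly on $[0,1]$. On the $c$-th piece, $\dot\phi_r=\mathsf W_{rc}$ and $\phi_r\le\phi_r^{(c)}$. By \eqref{order} and $\Gamma_c>\gamma$, the integrand of $V$ exceeds $2R$. Thus $2R<V(\bm\phi)$.

Let $t_r\triangleq\sup\{t\in[0,1]\colon\phi_r(t)\le\gamma\}$, and let $\pi$ sort these times increasingly. Fix $k$. Before $t_{\pi_k}$, we have $B_{\pi_i}=0$ for $i\ge k$. After $t_{\pi_k}$, we have $A_{\pi_i}=0$ for $i\le k$. So the integral in \eqref{V} is at most $\sum_{i<k}b_{\pi_i}+\sum_{i>k}a_{\pi_i}$. The minimum of this bound over $k$ is $\sum_ra_r-\tau(\pi)$, which proves the upper bound in \eqref{fs2}.

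\subsubsection{Achievability}
In line 2 of FPA, the second job of row $\pi_k$ starts at $\tau(\pi)+\sum_{i<k}b_{\pi_i}\ge\sum_{i\le k}a_{\pi_i}$, when its first job has ended. The path is therefore well defined. By \eqref{tau},
\begin{align}
0\le\tau(\pi)\le\sum_ra_r\le\tau(\pi)+\sum_rb_r.
\end{align}
Hence both machines are busy for a time $\sum_ra_r-\tau(\pi)$. During that time, $\sum_rA_r=\sum_rB_r=1$ by \eqref{speed}. By \eqref{V} and Johnson's theorem, $V(\bm\phi)$ equals the right side of \eqref{fs2}.

It remains to show that lines 3--8 work whenever $2R<V(\bm\phi)$. Given $\epsilon>0$, uniform continuity ensures that $1/\phi_r(t_j)\ge(1-\epsilon)/\phi_r(t)$ on $[t_{j-1},t_j]$ when the mesh is small. A minimum of integrals is at least the integral of the minimum, so $\sum_j\rho_j\ge(1-\epsilon)V(\bm\phi)$. For small $\epsilon$, this exceeds $2R$. Rational approximation of $\rho_j/\sum_i\rho_i$ then gives the integers in line 7.

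The increments $\bm d^j$ add up to $\bm P$, so the row powers are $\bm P$. A column $c$ of group $j$ has $\bm\phi^{(c)}\le\bm\phi(t_j)$. Therefore both the left side of \eqref{order} and $2R\Gamma_c/\gamma$ are at least $L_C\rho_j/n_j>2R$. By Lemma~\ref{lem_order}, the output is $\gamma$-reliable.

\subsection{Proof of Theorem~\ref{thm_prf}}\label{pf_prf}
Let $G_0(p)\triangleq\min\{p/\gamma,\log(1+p)\}$. The two branches meet at $p_\gamma\triangleq\gamma c_\gamma>\gamma-1$. We show that the supremum of $2KR$ at average power at most $P$ is
\begin{align}\label{conv2}
\max_{q+(K-1)p=KP}\big\{G(q)+(K-1)G_0(p)\big\},
\end{align}
where $p,q\ge0$.

\subsubsection{Converse}
Taking $k=1$ and $k=K$ in \eqref{fs} gives, for some $\pi$,
\begin{subequations}\label{two}
\begin{align}
2KR&\le\textstyle\sum_r\log(1+P_r)-Ka_{\pi_1},\\
2KR&\le\textstyle\sum_rP_r/\gamma-Kb_{\pi_K}.
\end{align}
\end{subequations}
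There is a row $r_0$ with $a_{r_0}\le a_{\pi_1}$ and $b_{r_0}\le b_{\pi_K}$. Indeed, if $b_{\pi_1}=0$, take $r_0=\pi_1$. Otherwise $a_{\pi_1}=D(\gamma)/K$, which is the largest possible value, and we take $r_0=\pi_K$.

Both bounds in \eqref{two} thus hold with $r_0$ in place of $\pi_1$ and $\pi_K$. Let $q=P_{r_0}$, and let $p$ be the mean power of the other rows. Concavity of the logarithm gives $2KR\le G(q)+(K-1)G_0(p)$.

\subsubsection{The maximizer}
Both $G$ and $G_0$ are concave. They have slope $1/\gamma$ up to $\gamma-1$ and $p_\gamma$, respectively, and the slope of $\log(1+\cdot)$ afterwards. As $P$ grows, the maximizer of \eqref{conv2} first fills the linear parts, until $(q,p)=(\gamma-1,p_\gamma)$. It then raises $q$ to $p_\gamma$, and from there on $q=p=P$. The maximum in these three ranges is
\begin{align*}
\frac{KP}\gamma,\quad (K-1)c_\gamma+G(q),\quad K\log(1+P)-D(\gamma),
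\end{align*}
with $q=KP-(K-1)p_\gamma$ in the second. This function of $P$ is continuous and strictly increasing, and its inverse is \eqref{prf}.

\subsubsection{Achievability with width two}
Let $p\ge p_\gamma$ and $q\ge\gamma-1$. Give power $p$ to rows $1,\dots,K-1$ and power $q$ to row $K$. Then $a_r=D(\gamma)/K$ for all $r$, and $b_r\ge D(\gamma)/K$ for $r<K$.

Run the first job of row $1$. For $r=1,\dots,K-1$, start the second job of row $r$ together with the first job of row $r+1$, and wait for both to end. Finish with the second job of row $K$. Only adjacent rows move together, and \eqref{V} gives
\begin{align*}
KV(\bm\phi)&=G(q)+(K-1)\big(G(p)+D(\gamma)\big)\\
&=G(q)+(K-1)G_0(p).
\end{align*}
Lines 3--8 of FPA turn this path into a $\gamma$-reliable matrix of width two at any rate below $V(\bm\phi)/2$. This covers the last two ranges and the endpoint of the first. For the rest of the first range, multiply both $\mathsf W$ and $R$ by a factor in $(0,1)$. This preserves \eqref{order} and every $\Gamma_c$.

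\subsection{The single-section channel}
Write $x=\sqrt{2\ell s}$ and $x_0=\sqrt{2\ell}$. Then $p_e(s)=\mathbb P[X>x]$, where $X=Z^*+Z$, $Z^*$ is the maximum of $M-1$ standard Gaussians, $Z$ is standard Gaussian, and all of them are independent.

\begin{lemma}\label{lem_scalar}
The following hold for large $M$.
\begin{itemize}
\item[a)] The function $m$ is continuous and non-increasing, $m(0)=1-1/M$, $\int_0^\infty m=1$, and $p_e\le m\le2p_e$.
\item[b)] $p_e(s)\le M^{-E(s)}$ for $s\ge1$, and $p_e(s)=M^{-E(s)+o(1)}$ for fixed $s>1$.
\item[c)] $p_e(s)\ge\frac12Q(x-x_0+1)$, and\\ $1-p_e(s)\le Q(x_0-1-x)+1/M$.
\item[d)] $\Psi(x)\triangleq-\log\mathbb P[X>x]$ satisfies $0\le\Psi''\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
a) The I-MMSE identity \cite{GSV05} says that the mutual information of the channel is $\ell\int_0^sm$, and this tends to $\ell$ as $s\to\infty$. If $(\varpi_j)$ is the posterior of $J$, then $m=1-\mathbb E\sum_j\varpi_j^2$ and $p_e=1-\mathbb E\max_j\varpi_j$. Now use $(\max_j\varpi_j)^2\le\sum_j\varpi_j^2\le\max_j\varpi_j$.

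b) These are the classical bounds for orthogonal signals; see \cite[Sec.~2.5]{VO79} and \cite[Sec.~8.2]{Gallager68}.

c) Both bounds follow from $\mathbb P[Z^*<x_0-1]\le e^{-(M-1)Q(x_0-1)}\le1/M$.

d) The density of $Z^*$ is log-concave, hence so are the density and the tail of $X$. Moreover, $\sqrt{2\pi}\,e^{x^2/2}\,\mathbb P[X>x]$ equals $\mathbb E\int_0^\infty e^{x(Z^*-v)-(Z^*-v)^2/2}dv$. This is a mixture of exponentials in $x$, so it is log-convex.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_op}}\label{pf_op}
Let $\bm a_{ij}$ be column $j$ of section $i$. By symmetry, assume that $j=1$ is sent in every section. The matrix $\mathsf S\triangleq\mathbb E[\mathsf A^{\top}\mathsf A]$ is diagonal, with entries $2\ell\Gamma_c$. Let $\mathsf J\triangleq(\mathsf A^{\top}\mathsf A-\mathsf S)/\ell$.

We use a restricted isometry property. For every $\epsilon>0$, there is $\delta>0$ such that, with probability tending to one,
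\begin{align}\label{rip}
\|\mathsf J_{\mathcal T\mathcal T}\|\le\epsilon\quad\text{for all }\mathcal T\subseteq[ML],\ |\mathcal T|\le\delta L.
\end{align}
The proof is the usual net argument \cite{Baraniuk08}. For a fixed unit vector $\bm v$, the entries of $\mathsf A\bm v$ are independent centered Gaussians of variance $O(\ell/n)$. Bernstein's inequality gives $\mathbb P[|\bm v^{\top}\mathsf J\bm v|>\epsilon/2]\le2e^{-c(\epsilon)n}$ with $c(\epsilon)>0$. It suffices to control $\frac14$-nets for all supports, and these contain at most $(9ML)^{\delta L}=e^{O(\delta n)}$ points.

\subsubsection{Item 1), first phase}
Number the columns as in Lemma~\ref{lem_order}, and let $s_c>1$ be the left side of \eqref{order} divided by $2R$. Fix $\kappa\in(0,1)$ such that $\kappa<s_c-\sqrt{s_c}$ and $(\Gamma_c-\kappa)^2/\Gamma_c>\gamma$ for all $c$. Apply \eqref{rip} with $\epsilon=\kappa/2$.

Process the blocks in the order $c=L_C,\dots,1$. Let $\hat{\bm\beta}$ contain the decisions made so far, with zeros elsewhere. In each section $i$ of block $c$, select the index $j$ with the largest score $\bm a_{ij}^{\top}\mathsf D(\bm y-\mathsf A\hat{\bm\beta})$. Here $\mathsf D$ is diagonal, with entries $1/\phi_r^{(c)}$ in row block $r$.

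Define the ideal scores by replacing the earlier decisions with the true values. The ideal residual has independent $\mathcal N(0,\phi_r^{(c)})$ entries. The ideal score of $j=1$ has mean $2\ell s_c$ and variance $O(\ell)$. Given the residual, the other ideal scores are centered Gaussians of variance $2\ell s_c(1+o_{\mathbb P}(1))$. Their maximum is thus at most $2\ell(\sqrt{s_c}+o_{\mathbb P}(1))$. By Markov's inequality, the correct index leads by more than $2\kappa\ell$ in all but $o_{\mathbb P}(L)$ sections of the block.

Suppose that $k=o_{\mathbb P}(L)$ earlier decisions are wrong. The actual scores differ from the ideal ones by $\mathsf A^{\top}\mathsf D\mathsf A\bm v$, where $\bm v$ has $2k$ non-zero entries, each $\pm1$. By \eqref{rip}, any $\delta L$ columns of $\mathsf A$ form a matrix of norm $O(\sqrt\ell)$. So any $\delta L$ entries of this difference have squared norm $O(\ell^2k)$, and only $O(k)$ scores move by $\kappa\ell$ or more. Induction over the finitely many blocks shows that the phase ends with $o_{\mathbb P}(L)$ wrong sections.

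\subsubsection{Item 1), second phase}
We use a form of iterative hard thresholding \cite{BD09}. Replace $\hat{\bm\beta}$ by the section-wise maximizer of
\begin{align}\label{iht}
\mathsf S\hat{\bm\beta}+\mathsf A^{\top}(\bm y-\mathsf A\hat{\bm\beta})=\mathsf S\bm\beta+\mathsf A^{\top}\bm w+\ell\,\mathsf J(\bm\beta-\hat{\bm\beta}).
\end{align}
Given $\bm w$, the entries of $\mathsf A^{\top}\bm w$ are independent centered Gaussians, with common variance $2\ell\Gamma_c(1+o_{\mathbb P}(1))$ in block $c$. In a given section of $\mathsf S\bm\beta+\mathsf A^{\top}\bm w$, the correct index fails to lead by more than $2\kappa\ell$ with conditional probability $p_e\big((\Gamma_c-\kappa)^2/\Gamma_c+o_{\mathbb P}(1)\big)$. This is $o_{\mathbb P}(1/L)$ by Lemma~\ref{lem_scalar}b). So, with probability tending to one, the lead holds in every section.

Suppose that $k\le\delta L/3$ sections are wrong before an update and $k'$ are wrong after it. Each of the latter contains an entry of $\mathsf J(\bm\beta-\hat{\bm\beta})$ of magnitude at least $\kappa$. In particular, $k=0$ implies $k'=0$. If $k\ge1$, apply \eqref{rip} to $\min\{k,k'\}$ of these entries together with the support of $\bm\beta-\hat{\bm\beta}$. This gives $\kappa^2\min\{k,k'\}\le2k\epsilon^2$, so $k'\le k/2$. After $O(\log L)$ updates, no error remains. Each update costs $O(nML)$ operations.

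\subsubsection{Item 2)}
The case $\Gamma_c=0$ is trivial. Otherwise, choose $\epsilon>0$ with $(\Gamma_c+\epsilon/2)^2/\Gamma_c<\gamma$. Under \eqref{rip}, $\frac12\|\bm a_{ij}-\bm a_{i1}\|^2\le(2\Gamma_c+\epsilon)\ell$ throughout block $c$. A wrong codeword is therefore strictly closer to $\bm y$ than the true one if some section $i$ of this block satisfies
\begin{align}
\max_{j\ne1}(\bm a_{ij}-\bm a_{i1})^{\top}\bm w>(2\Gamma_c+\epsilon)\ell.
\end{align}
Given $\bm w$, these $L/L_C$ events are independent. With probability tending to one, each has conditional probability at least $p_e(\gamma')$ for a fixed $\gamma'\in(1,\gamma)$. By Lemma~\ref{lem_scalar}b), $Lp_e(\gamma')\to\infty$. Hence the maximum likelihood decoder, and so every decoder, fails with probability tending to one.

\subsection{Proof of Theorem~\ref{thm_gap}: converse}\label{pf_conv}
\subsubsection{Notations}
Let $h\triangleq\ell^{-1/2}$, $x_1\triangleq\sqrt{\log\ell}$, and $d\triangleq2x_1/x_0$. Then $e^{-x_1^2/2}=h$, $h=o(d)$, and $d=h^{1-o(1)}$. For fixed $\theta>0$,
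\begin{align}\label{Dd}
D(e^{\theta d})=(\theta^2+o(1))\frac{\log\ell}{\ell}.
\end{align}
Let $H(s)\triangleq\int_s^\infty m$. By Lemma~\ref{lem_scalar}, $1-s\le H(s)\le1$ and $H(1)=O(h)$.

We represent a base matrix by a measure $\nu$ on $\mathbb R_+^K$. For each column $c$, it has mass $2KR/L_C$ at the point $\bm u$ with $u_r=\mathsf W_{rc}/(2KR)$. Its total mass is $|\nu|=2KR$, and $P_r=\int u_r\,d\nu$. With $\bm\eta=1/\bm\phi$, the SE \eqref{SE} becomes $\bm\eta^{t+1}=1/\Phi(\bm\eta^t)$, where
\begin{align}\label{Phi}
\Phi_r(\bm\eta)\triangleq1+\int u_r\,m(\bm u\cdot\bm\eta)\,d\nu.
\end{align}
The map $1/\Phi$ is monotone, with values between $1/(\bm 1+\bm P)$ and $\bm 1$. From any start below $1/(\bm 1+\bm P)$, the iteration thus increases to the smallest fixed point $\bm\eta^*$. We have $|\nu|\,\SER=\int p_e(\bm u\cdot\bm\eta^*)\,d\nu$.

\subsubsection{A scalar inequality}
The next lemma is what makes the converse uniform in $K$.
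\begin{lemma}\label{lem_key}
Fix $\theta\in(0,1)$ and $\kappa>0$. For large $M$ and all $0\le s\le s'\le e^{\theta d}s$,
\begin{align}
H(s)\le\kappa(s'-s)m(s)+2p_e(s').
\end{align}
\end{lemma}
\begin{proof}
Let $x=\sqrt{2\ell s}$ and $x'=\sqrt{2\ell s'}$, so that $x'\le xe^{\theta x_1/x_0}$. Since $H\le1$, we may assume $p_e(s')<1/2$. Then $x'>x_0-2$ by Lemma~\ref{lem_scalar}c), and hence $s\ge1-O(d)$.

\textbf{Case 1:} $x\le x_0+\frac{1-\theta}2x_1$. Here $H(s)\le O(d)+H(1)=h^{1-o(1)}$. Also $x'\le x_0+(\frac{1+\theta}2+o(1))x_1$, so Lemma~\ref{lem_scalar}c) gives $p_e(s')\ge h^{(1+\theta)^2/4+o(1)}$. Thus $H(s)\le p_e(s')$.

\textbf{Case 2:} $x>x_0+\frac{1-\theta}2x_1$. By Lemma~\ref{lem_scalar}, $\Psi(x)\ge\ell E(s)\ge(x-x_0)^2/4$ and $\Psi(x_0)=O(1)$. Convexity gives $\lambda\triangleq\Psi'(x)\ge(x-x_0)/5$, which tends to infinity uniformly. Using convexity again,
\begin{align}\label{Hb}
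H(s)\le\frac2\ell\int_x^\infty ve^{-\Psi(x)-\lambda(v-x)}dv\le\frac{4x}{\ell\lambda}\,p_e(s).
\end{align}
If $\lambda(x'-x)\ge4/\kappa$, then $s'-s\ge x(x'-x)/\ell$ shows that \eqref{Hb} is at most $\kappa(s'-s)m(s)$. Otherwise, $\Psi''\le1$ gives $\Psi(x')-\Psi(x)\le4/\kappa+1$, so $p_e(s)=O(p_e(s'))$. Since $x/(\ell\lambda)\le(x_0/\lambda+5)/\ell\to0$, \eqref{Hb} is then at most $p_e(s')$.
\end{proof}

\subsubsection{Main proof}
Fix $\theta\in(0,1)$ and $\kappa\in(0,\frac14)$. Choose $P_r'\ge P_r$ with $\sum_rP_r'=KP$, and start the iteration from $\eta_r^0=1/(1+P_r')$. Define the potential
\begin{align}
F(\bm\eta)\triangleq\sum_rD(1/\eta_r)+\int\big(1-H(\bm u\cdot\bm\eta)\big)\,d\nu.
\end{align}
Its gradient is $\Phi(\bm\eta)-1/\bm\eta$. Join consecutive iterates by segments. On the segment from $\bm\eta^t$ to $\bm\eta^{t+1}$,
\begin{align}\label{sub}
\Phi(\bm\eta)\le\Phi(\bm\eta^t)=1/\bm\eta^{t+1}\le1/\bm\eta.
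\end{align}
So $F$ is non-increasing along this polygon. Since $1-H(s)\le s$, every point of the polygon satisfies
\begin{align}\label{F0}
F(\bm\eta)\le F(\bm\eta^0)\le\sum_r\log(1+P_r')\le2KC(P).
\end{align}

Let $\bm\eta$ be the first point of the polygon with $\bm\eta\ge e^{-\theta d}\bm\eta^*$. Either some coordinate is tight, or $\bm\eta=\bm\eta^0$ and $\min_r\eta_r\le1/(1+P)$. In both cases, $\min_r\eta_r\le e^{-\theta d}$ for large $M$.

Apply Lemma~\ref{lem_key} with $s=\bm u\cdot\bm\eta$ and $s'=\bm u\cdot\bm\eta^*$, integrate, and use \eqref{sub}:
\begin{align*}
\int H(\bm u\cdot\bm\eta)\,d\nu\le\kappa\sum_r(\eta_r^*-\eta_r)\frac{1-\eta_r}{\eta_r}+2|\nu|\,\SER.
\end{align*}
Since $e^{\theta d}\le2$, we have $\eta_r^*-\eta_r\le\min\{\eta_r,1-\eta_r\}\le2\eta_r(1-\eta_r)$. Also $(1-\eta_r)^2\le2D(1/\eta_r)$. So the sum is at most $4\sum_rD(1/\eta_r)$, and \eqref{F0} yields
\begin{align*}
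2KC(P)\ge(1-4\kappa)D(e^{\theta d})+2KR(1-2\,\SER).
\end{align*}
How large $M$ must be depends only on $P$, $\theta$, and $\kappa$. Using \eqref{Dd} and letting $\theta\to1$ and $\kappa\to0$, we obtain \eqref{gap}.

\subsection{Proof of Theorem~\ref{thm_gap}: achievability}\label{pf_ach}
It suffices to construct a compactly supported measure $\nu$ for \eqref{Phi}. Such a measure is a weak limit of measures with finitely many equal atoms in its support. After rescaling their mass by a factor tending to one, these meet the power constraint, and they represent base matrices. For fixed $t$, the quantity $\int p_e(\bm u\cdot\bm\eta^t)\,d\nu$ is continuous under this limit. It decreases to $|\nu|\,\SER$ as $t\to\infty$, so no net rate is lost in the limit.

Fix $1<\theta_1<\theta_2$ and an integer $N\ge2k_0+2$, so that $Kh^N\le h^2$. Implied constants below do not depend on $K$ or $M$.

\subsubsection{A smooth decoding schedule}
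Let $\bm v_0=\bm e_1$, $\bm v_K=\bm e_K$, and $\bm v_j=\bm e_j+\bm e_{j+1}$ for $0<j<K$. Choose a smooth $\chi\ge0$ that is positive exactly on $(-\frac23,\frac23)$ and has $\int\chi^N=P/2$. For $-\frac23\le t\le K+\frac23$, define
\begin{align*}
q_j(t)&\triangleq\int_{t-j}^\infty\chi^N,\qquad \phi_r(t)\triangleq1+q_{r-1}(t)+q_r(t),\\
y_j(t)&\triangleq\log\big(\bm v_j\cdot(1/\bm\phi(t))\big).
\end{align*}
Each $\phi_r$ falls from $1+P$ to $1$. Define a density $f_j$ by
\begin{align}
f_j(y_j(t))\triangleq\frac{e^{y_j(t)}\chi(t-j)^N}{\dot y_j(t)},\quad|t-j|<\tfrac23,
\end{align}
and $f_j=0$ elsewhere. A change of variables gives
\begin{align}
&\int_{y_j(t)}^\infty e^{-z}f_j(z)\,dz=q_j(t),\label{hard}\\
&\sum_j\int f_j=-\sum_r\int\frac{\dot\phi_r}{\phi_r}\,dt=2KC(P).\label{mass}
\end{align}

There are at most three distinct densities, and they do not depend on $K$ or $M$. They have the following properties.
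\begin{itemize}
\item For $0<j<K$, we have $\dot y_j>0$ on $|t-j|<\frac53$, because the neighboring bumps overlap. Hence $f_j^{1/N}$ is smooth and compactly supported.
\item The density $f_0$ equals $1$ near the left end $-\log(1+P)$ of its support, and $f_K$ equals $1$ near the right end $0$ of its support. Extending them by $1$ beyond these ends gives smooth functions $\bar f_0,\bar f_K$ with bounded derivatives.
\item For $j<K$, we have $\phi_{j+1}(j+\frac23)>1$. So there is a constant $c_1>0$ with $e^{-z}\,\bm v_j\cdot\bm 1\ge1+2c_1$ on the support of $f_j$.
\end{itemize}

We will choose measures $g_j$ close to $f_j$, and let $\nu$ be the sum of their images under $z\mapsto e^{-z}\bm v_j$. Define
\begin{align}
\mathcal I_g(y)\triangleq\int e^{-z}m(e^{y-z})\,g(dz).
\end{align}
Then $\Phi(1/\bm\phi(t))=\bm 1+\sum_j\bm v_j\,\mathcal I_{g_j}(y_j(t))$. We call $\int e^{-z}g(dz)$ the power of $g$. Every $f_j$ has power $P/2$.

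\subsubsection{The soft threshold as a convolution}
By Lemma~\ref{lem_scalar}a), $-s\,dm(s)$ is a probability measure. Let $e^U$ have this law, so that $m(e^z)=\mathbb E[e^{-U}\mathbbm 1\{U>z\}]$. For a bounded density $g$, Fubini's theorem gives
\begin{align}\label{soft}
\mathcal I_g(y)=\int_y^\infty e^{-z}\,Tg(z)\,dz,\quad Tg(z)\triangleq\mathbb E\,g(z-U).
\end{align}
We have $\mathbb P[e^U\le s]\le s(1-m(s))$ and $\mathbb P[e^U>s]=sm(s)+H(s)$. Integrating the tail bounds of Lemma~\ref{lem_scalar}b)--c) gives $\mathbb E|U|^k=O(h^k)$ for each fixed $k$.

Since $\mathbb Ee^{-U}=1-1/M$, we also have $\mathbb EU=\mathbb E[e^{-U}-1+U]+1/M$. The non-negative integrand is at most $U^2$ on $\{U>-1\}$, and $\{U\le-1\}$ contributes at most $1-m(1/e)=M^{-\Omega(1)}$. Thus $\mathbb EU=O(h^2)$, and Taylor's theorem yields
\begin{align}\label{ends}
\|T\bar f_j-\bar f_j\|_\infty=O(h^2),\quad j\in\{0,K\}.
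\end{align}

\subsubsection{Interior positions}
Let $0<j<K$, and write $f=f_j=\varrho^N$ with $\varrho\ge0$ smooth. We invert $T$ by a truncated Neumann series, as in Van Cittert deconvolution. Let $g\triangleq\sum_{k=0}^{N-1}(I-T)^kf$, so that $Tg=f-(I-T)^Nf$. Take independent copies $U_i$ of $U$ and independent uniform variables $V_i$ on $[0,1]$. Then
\begin{align*}
(I-T)^kf(z)=\mathbb E\Big[U_1\cdots U_k\,f^{(k)}\Big(z-\sum_{i\le k}V_iU_i\Big)\Big].
\end{align*}
Since $|f^{(k)}|=O(\varrho^{N-k})$ and $\varrho$ is Lipschitz, this is $O(h^k\varrho(z)^{N-k}+h^N)$ for $k\le N$.

Where $\varrho$ exceeds a large constant times $h$, the term $k=0$ dominates and $g>0$. Everywhere else, $|g|=O(h^N)$. Let $g_j$ be the positive part of $g$, restricted to the support of $f$. Then $\|g_j-g\|_\infty=O(h^N)$, and so $\|Tg_j-f\|_\infty=O(h^N)$. By \eqref{hard} and \eqref{soft},
\begin{align}\label{int}
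\mathcal I_{g_j}(y_j(t))\le q_j(t)+O(h^N).
\end{align}
The mass of $g_j$ is $\int Tg_j\ge\int f-O(h^N)$. Let $y_-$ lie one unit to the left of the support of $f$. The power of $g_j$ is at most $\mathcal I_{g_j}(y_-)/m(1/e)\le P/2+O(h^N)$.

\subsubsection{End positions}
Take $g_0=f_0$. Since $f_0\le\bar f_0$, \eqref{hard}, \eqref{soft}, and \eqref{ends} give
\begin{align}\label{first}
\mathcal I_{g_0}(y_0(t))\le q_0(t)+O(h^2).
\end{align}

For large $M$, $f_K=1$ on $[-\theta_2d,0)$. Obtain $g_K$ by replacing this part of $f_K$ with an atom of mass $1-e^{-\theta_2d}$ at $-\theta_2d$. The power is unchanged, and the mass drops by $D(e^{\theta_2d})$. As power has moved to smaller $z$, we have $\mathcal I_{g_K}\le\mathcal I_{f_K}$. Write $f_K=\bar f_K-\mathbbm 1_{[0,\infty)}$ and use \eqref{ends}. At $y=y_K(t)$, this gives
\begin{align*}
\mathcal I_{g_K}(y)\le q_K(t)+O(h^2)+\int_0^1\big(1-m(ae^y)\big)\,da.
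\end{align*}
If $y\le-\theta_1d$, the arguments of $m$ correspond to $x\le x_0-(\theta_1+o(1))x_1$. By Lemma~\ref{lem_scalar}c), the integral is then at most $h^{1+\theta_1^2+o(1)}=O(h^2)$. Define $t_*$ by $y_K(t_*)=-\theta_1d$. We conclude that
\begin{align}\label{last}
\mathcal I_{g_K}(y_K(t))\le q_K(t)+O(h^2),\quad t\le t_*.
\end{align}
For large $M$, $t_*>K-\frac13$. Thus $\phi_r(t_*)=1$ for $r<K$, and $\phi_K(t_*)=e^{\theta_1d}$.

\subsubsection{The SE follows the schedule}
By \eqref{int}--\eqref{last} and the bounds on the powers, there are $\delta_r>0$ with $\sum_r\delta_r=O(h^2+Kh^N)=O(h^2)$ such that, for $t\le t_*$,
\begin{align}
\Phi_r(1/\bm\phi(t))\le\phi_r(t)+\delta_r,\qquad P_r\le P+\delta_r.
\end{align}
We make two corrections. First, multiply coordinate $r$ of every point of $\nu$ by $\lambda_r\triangleq1+2\delta_r$. Second, multiply the measure by a factor $1-O(h^2/K)\le1$ that brings the average power to at most $P$. By \eqref{mass}, the corrected measure $\tilde\nu$ has
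\begin{align}\label{finalmass}
|\tilde\nu|\ge2KC(P)-D(e^{\theta_2d})-O(h^2).
\end{align}

Let $\tilde\Phi$ be its map \eqref{Phi}, and let $\bm\eta^*$ be its smallest fixed point. Set $\eta_r(t)\triangleq1/(\lambda_r\phi_r(t))$. Since $\lambda_r(1-\delta_r)>1$, for $t\le t_*$ we have
\begin{align}\label{strict}
\tilde\Phi_r(\bm\eta(t))\le1+\lambda_r(\phi_r(t)+\delta_r-1)<1/\eta_r(t).
\end{align}
Likewise, $1/\eta_r^*\le1+\lambda_r(P+\delta_r)<1/\eta_r(-\frac23)$.

The set of $t\in[-\frac23,t_*]$ with $\bm\eta(t)\le\bm\eta^*$ is therefore non-empty, and it is closed. It is also open, because at such a $t$, \eqref{strict} gives $\bm\eta^*=1/\tilde\Phi(\bm\eta^*)\ge1/\tilde\Phi(\bm\eta(t))>\bm\eta(t)$ in every coordinate. Hence $\bm\eta^*\ge\bm\eta(t_*)$. That is, $\lambda_r\eta_r^*\ge1$ for $r<K$, and $\lambda_K\eta_K^*\ge e^{-\theta_1d}$.

\subsubsection{The remaining errors}
At $\bm\eta^*$, the sections at positions $j<K$ have $s\ge(1+2c_1)e^{-\theta_1d}\ge1+c_1$. By Lemma~\ref{lem_scalar}, they contribute $KM^{-\Omega(1)}$ in total to $\tilde\Phi_K(\bm\eta^*)$ and to $\int p_e\,d\tilde\nu$.

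Let $s_1\triangleq e^{(\theta_2-\theta_1)d}$. Position $K$ contributes to $\tilde\Phi_K(\bm\eta^*)$ at most
\begin{align}
\lambda_K\mathcal I_{g_K}(-\theta_1d)=O\big(d\,m(s_1)+H(s_1)\big)=o(d),
\end{align}
since $m(s_1)\to0$ and $H(s_1)=O(h)$. The fixed-point equation thus improves our bound to $\eta_K^*\ge1-o(d)\ge1/s_1$.

Consequently, a section at the point $z\le-\theta_2d$ of position $K$ has $s\ge e^{-z}/s_1\ge s_2\triangleq e^{\theta_1d}$. By Lemma~\ref{lem_scalar}b), $p_e(s_2)\le h^{\theta_1^2}$ and $H(s_2)=O(h^{1+\theta_1^2})$. Therefore
\begin{align*}
|\tilde\nu|\,\SER=O\big(d\,p_e(s_2)+H(s_2)\big)+KM^{-\Omega(1)}=o(h^2).
\end{align*}
Combining this with \eqref{finalmass} and \eqref{Dd},
\begin{align}
2K\big(C(P)-R(1-2\,\SER)\big)\le(\theta_2^2+o(1))\frac{\log\ell}\ell.
\end{align}
Since $\theta_2>1$ is arbitrary, item 2) follows.

\end{document}
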